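# Sharp spacing limits for path-following platoons on roads of bounded curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how tightly the Euclidean distances in a vehicle platoon can be regulated on a curved road. The vehicles travel on a common path of curvature at most $\kappa$ behind a constant-speed leader, and consecutive distances must stay in $[\epsilon,r]$, where $\kappa\epsilon\le1$. The arc-length spacing used by Chen, Tang, Johansson and Mårtensson needs $r-\epsilon\approx\kappa^2\epsilon^3/24$ in the worst case. The first result is the exact worst-case threshold
$$\epsilon_c=\frac{\epsilon}{\cos\left(\frac12\arcsin\frac{\kappa\epsilon}{2}\right)}\approx\epsilon+\frac{\kappa^2\epsilon^3}{32}.$$
For $r\ge\epsilon_c$, an explicit spacing rule keeps all speeds within a factor $2/\sqrt3$ of the leader's, for any number $n$ of vehicles. For $\epsilon<r<\epsilon_c$, the least worst-case peak speed grows linearly in $n$, even under centralized control with full knowledge of the road. For $r=\epsilon$ it grows exponentially. The second result is a barrier feedback for bicycle models that merges a multi-lane group safely and asymptotically comes within any prescribed margin of the threshold, under explicit conditions on the road width and the initial state.

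## I. Introduction

Platooning relies on keeping connected vehicles close together without letting any two of them come too close. On a straight road the two requirements are compatible to any precision, since the whole platoon can translate rigidly. On a curved road the distance between two vehicles is a chord, and it changes with the shape of the road even when their speeds agree. Each follower must then correct its speed, and the corrections may accumulate along the platoon.

Earlier guarantees on distance bands mostly concern motion on a line. Under assumptions on the vehicles and their initial states, Berger and Besselink [3] keep the gaps in an arbitrary prescribed interval with speeds bounded independently of the platoon length. The later work [4] includes input constraints and gives up the upper bound on the gaps. In the plane, the controller of [5] keeps Euclidean distances in a band, but the vehicles are not required to stay on a common path. Lateral error propagation along a path is studied in [6]. Impossibility results for string stability, such as [7], [8], rest on disturbances and on restricted information.

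For curved multi-lane roads, Chen, Tang, Johansson and Mårtensson [1] steer all vehicles to a reference path and regulate their separation in arc length. They protect that separation by the constructive barrier feedback of [2]. Arc-length spacing is also used in [9]. To pass from arc length to physical distance, [1, Assumption 3] postulates that an arc-length gap above $\epsilon$ implies a Euclidean gap above $\epsilon$. Applied to points of the path, this makes every arc of length $\epsilon$ as long as its chord, so the path must be straight. Enlarging the arc-length gap repairs the argument, at the price of a wider range of physical distances. This raises the question of how much of that price is due to the design and how much no design can avoid.

We answer this question for a constant-speed leader, paths of curvature at most $\kappa$, and a safe distance $\epsilon\le1/\kappa$. For vehicles on the path, we find the narrowest band that every such road allows with speeds bounded independently of the platoon length (Theorem 1). To leading order in $\kappa\epsilon$, the band of arc-length spacing can be narrowed by one quarter and no further. Each individual road also has a threshold separating bounded from linear growth (Theorem 2). The obstruction survives lateral errors up to $\kappa\epsilon^2/100$, while for $\kappa\epsilon\le1/2$ it disappears when errors of $1.3\,\kappa\epsilon^2$ are allowed (Theorem 3). Finally, a modification of the controller of [1] approaches the threshold in steady state, from explicitly described initial states, when the usable half-width of the road is at most $1/\kappa-\epsilon$ (Theorem 4).

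The key step is to replace arc length by the length of the shortest inscribed polygon with sides at most $\epsilon$. Such lengths are known in manifold learning as approximations of arc length [10], [11]. Here their deviation from arc length is what makes them useful. The matching lower bound comes from two interlaced inscribed polygons, an idea borrowed from mode locking of circle maps [12]. The closest geometric work concerns trains of rigid links on a track, including whether they can traverse it [13] and their uneven motion, known as the polygon effect [14]. We are not aware of an earlier threshold for links with a tolerance.

Section II collects facts about chords, and Section III formulates the problem. Section IV gives the spacing coordinate and the controller. The main results are stated in Section V and evaluated numerically in Section VI. Section VII concludes, and all proofs are in the Appendix.

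## II. Preliminary

### A. Chords of a path with bounded curvature

Fix $\kappa,\epsilon>0$ with $\kappa\epsilon\le1$, and define
$$\varphi=\arcsin\frac{\kappa\epsilon}{2},\qquad \epsilon_c=\frac{\epsilon}{\cos(\varphi/2)}=\frac4\kappa\sin\frac\varphi2,\qquad \epsilon_a=\frac{2\varphi}{\kappa}.\tag{1}$$
Then $\varphi\le\pi/6$ and $\epsilon<\epsilon_c<\epsilon_a\le\pi\epsilon/3$. Up to terms of order $\kappa^4\epsilon^5$, one has $\epsilon_c-\epsilon=\kappa^2\epsilon^3/32$ and $\epsilon_a-\epsilon=\kappa^2\epsilon^3/24$.

A path is *admissible* if it is a smooth unit-speed curve $\gamma:\mathbb R\to\mathbb R^2$ whose curvature $\chi^r$ has a bounded derivative and satisfies $|\chi^r|\le\kappa$. Write $D(s,s')=\|\gamma(s')-\gamma(s)\|$. The point with path coordinates $(s,y)$ is $\gamma(s)+y\gamma'(s)^\perp$.

**Lemma 1.** *Let $\gamma$ be admissible, $0<\ell=s'-s\le\pi/\kappa$ and $D=D(s,s')$. Let $\alpha,\beta\in[0,\pi]$ be the angles between $\gamma(s')-\gamma(s)$ and the tangents at $s$ and $s'$. Then:*

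1. *$\frac2\kappa\sin\frac{\kappa\ell}2\le D\le\ell$ and $\alpha,\beta\le\kappa\ell/2$. In particular, $\sin\alpha,\sin\beta\le\kappa D/2$.*
2. *If $D\le\epsilon$ and $s\le\sigma\le s'$, then $D(s,\sigma)+D(\sigma,s')\le D+\epsilon_c-\epsilon$.*
3. *If $\mathbf p,\mathbf p'$ have coordinates $(s,y),(s',y')$ with $|y|,|y'|\le Y<1/\kappa$, then*
$$(1-\kappa Y)D\le\|\mathbf p'-\mathbf p\|\le\sqrt{(1+\kappa Y)^2D^2+4Y^2}.$$

The chord bound in item 1 is classical, see [11, Lemma 6], and the first inequality in item 3 is a form of Federer's projection estimate [15]. Appendix A proves the lemma for completeness.

### B. The chord map

Since $\partial_{s'}D=\cos\beta$ and $\partial_sD=-\cos\alpha$, for $0<r<2/\kappa$ there is a unique $F_r(s)\in(s,s+\pi/\kappa)$ with $D(s,F_r(s))=r$. The map $F_r$ is an increasing diffeomorphism of $\mathbb R$, it increases with $r$, and
$$F_r'=\frac{\cos\alpha}{\cos\beta},\qquad \cos\alpha,\ \cos\beta\ge\sqrt{1-\kappa^2r^2/4}.\tag{2}$$
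By Lemma 1 and the fact that $D$ is 1-Lipschitz in each argument,
$$\epsilon\le F_\epsilon(s)-s\le\epsilon_a,\qquad F_r^{-1}(s)-F_{r'}^{-1}(s)\ge r'-r\quad(r\le r').\tag{3}$$

## III. Problem formulation

As in [1], vehicle $i\in\{1,\dots,n\}$, $n\ge2$, obeys the kinematic bicycle model
$$\dot{\mathbf p}_i=v_i(\cos\theta_i,\sin\theta_i)^\top,\qquad \dot v_i=a_i,\qquad\dot\theta_i=v_i\chi_i,$$
with inputs $a_i$ and $\chi_i$. Its path coordinates $(s_i,\tilde y_i)$ and heading error $\tilde\theta_i$ satisfy
$$\dot s_i=\frac{v_i\cos\tilde\theta_i}{1-\chi_i^r\tilde y_i},\qquad \dot{\tilde y}_i=v_i\sin\tilde\theta_i,\qquad \dot{\tilde\theta}_i=v_i\chi_i-\chi_i^r\dot s_i,\tag{4}$$
where $\chi_i^r=\chi^r(s_i)$.

**Assumption 1.** The reference path is admissible and $\kappa\epsilon\le1$.

**Assumption 2.** The leader stays on the path, with $s_1(t)=v^*t$ and $v^*>0$.

Let $\epsilon\le r\le\epsilon_a$. An *$r$-formation* is a motion on the path, given by locally Lipschitz functions $s_i:\mathbb R\to\mathbb R$, such that
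$$F_\epsilon(s_i)\le s_{i-1}\le F_r(s_i),\qquad i=2,\dots,n.\tag{5}$$
Equivalently, $0<s_{i-1}-s_i\le\pi/\kappa$ and $\epsilon\le\|\mathbf p_{i-1}-\mathbf p_i\|\le r$. Define the optimal speed amplification on one road and in the worst case by
$$G_n(\gamma,r)=\inf_{r\text{-formations}}\ \max_i\frac{\|\dot s_i\|_\infty}{v^*},\qquad G_n(r)=\sup_{\gamma\text{ admissible}}G_n(\gamma,r).$$
The infimum is over motions. A lower bound on it therefore applies whatever the sensing, communication, preview or available acceleration.

**Problem 1.** Under Assumptions 1 and 2, find the growth of $G_n(r)$ in $n$ and the least $r$ for which it stays bounded. Design a safe merging controller that approaches this value of $r$.

The controller needs one more assumption, which the lower bounds do not use.

**Assumption 3.** The usable road is $|\tilde y|<W$, where $0<W\le1/\kappa-\epsilon$.

## IV. Spacing coordinate and controller design

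### A. Spacing coordinate design

Fix a base point $\sigma_0$. For $s\ge\sigma_0$, define
$$x(s)=\inf\Big\{\sum_{k=0}^{m-1}D(\sigma_k,\sigma_{k+1}):\ m\ge1,\ \ \sigma_m=s,\ \ \sigma_k\le\sigma_{k+1}\le F_\epsilon(\sigma_k)\Big\}.\tag{6}$$
This is the length of the shortest inscribed polygon that reaches $\gamma(s)$ with sides at most $\epsilon$. It depends only on the road behind $s$.

**Lemma 2.** *Under Assumption 1, the following hold for $\sigma_0\le s\le s'$:*

1. *$(s'-s)\cos\varphi\le x(s')-x(s)\le s'-s$.*
2. *$x(s')-x(s)\le D(s,s')$ if $s'\le F_\epsilon(s)$.*
3. *$x(s')-x(s)\ge D(s,s')-(\epsilon_c-\epsilon)$.*

*Moreover, a function with these three properties exists on all of $\mathbb R$.*

The proof is in Appendix B. From now on, $x$ denotes such a function on $\mathbb R$.

For feedback we smooth $x$. Choose a margin $\mu\in(0,\epsilon/2]$ and a smooth probability density $\rho_\mu$ supported in $[-\mu/2,\mu/2]$. The function $X=x*\rho_\mu$ satisfies
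$$|X-x|\le\mu/2,\qquad\cos\varphi\le X'\le1,\qquad|X''|\le K_\mu:=\|\rho_\mu'\|_{L^1}.\tag{7}$$

### B. Lateral controller design

The lateral law is that of [1], with gains $k_1,k_2,k_3>0$:
$$\chi_i=-k_1\tilde y_i\frac{\sin\tilde\theta_i}{\tilde\theta_i}-\operatorname{sign}(v_i)\Big(k_2\tilde\theta_i+\frac{2k_3W\sin\tilde\theta_i}{W^2-\tilde y_i^2}\Big)+\frac{\chi_i^r\cos\tilde\theta_i}{1-\chi_i^r\tilde y_i}.\tag{8}$$

### C. Longitudinal controller design

Put $\xi_i=X(s_i)$. Then $\dot\xi_i=J_iv_i$, where $J_i=X'(s_i)\cos\tilde\theta_i/(1-\chi_i^r\tilde y_i)$. By (4) and (8), $\dot J_i$ is a known function of the state of vehicle $i$. The input
$$a_i=(u_i-\dot J_iv_i)/J_i\tag{9}$$
therefore gives $\ddot\xi_i=u_i$. For the leader, $u_1=X''(s_1)v^{*2}$.

Vehicles on the inside of a bend are closer together than their projections. We account for this by a margin that shrinks as they merge:
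$$Y_i=\min\Big\{W,\ \max_{j\in\{i-1,i\}}\sqrt{\tilde y_j^2+\tilde\theta_j^2/k_1}\Big\},\qquad m_i=\epsilon+\mu+\frac2{\sqrt3}\,\frac{\epsilon\kappa Y_i}{1-\kappa Y_i}.$$
Let $e_i=\xi_{i-1}-\xi_i$, $\tilde e_i=e_i-\epsilon-2\mu$, $\nu_i=\dot e_i$ and $d_i=e_i-m_i$. With gains $k_4,k_5,k_6>0$, set
$$u_i=u_{i-1}+k_4\tilde e_i+k_5\nu_i+k_6\frac{\nu_i}{d_i},\qquad i\ge2.\tag{10}$$
The structure of (10), including its barrier term, comes from [1], [2]. The changes are the coordinate $X$ and the margin $m_i$.

## V. Spacing limits and stability analysis

The lower bounds use two inscribed polygons, one with short sides and one with long sides. The platoon must be behind the vertices of the first when the leader passes its front vertex. It must be ahead of the vertices of the second shortly afterwards, and the vehicles have to cross those vertices one at a time.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $\eta>0$ with $r+\eta<2/\kappa$. Suppose that $b_n\le c_n$ and*
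$$b_{i-1}\le F_\epsilon(b_i),\qquad c_{i-1}\ge F_{r+\eta}(c_i),\qquad i=2,\dots,n.$$
*Then $b_1<c_1$. If a Lipschitz motion satisfies (5) on $[b_1/v^*,c_1/v^*]$, and $\dot s_i\le V$ almost everywhere there for all $i\ge2$, then*
$$\frac V{v^*}\ge\frac{c_n-b_n+(n-1)\eta}{c_1-b_1}.$$

The proof is in Appendix C. A slalom carries two such polygons of unlimited length.

**Lemma 4.** *Let $\epsilon\le r<\epsilon_c$ and $0<\eta<\epsilon_c-r$. There is an admissible path with periodic curvature on which the following hold, for all $n\ge2$, all $T$, and every locally Lipschitz motion with $s_1=v^*t$ that satisfies (5) for $t\ge T$:*

1. *$\displaystyle\max_i\operatorname*{ess\,sup}_{t\ge T}\dot s_i\ge v^*\big(1+2(n-1)\eta/\epsilon_a\big)$.*
2. *If the speeds are locally Lipschitz, then $\displaystyle\max_i\operatorname*{ess\,sup}_{t\ge T}|\ddot s_i|\ge4(n-1)\eta\,v^{*2}/\epsilon_a^2$.*

The proof is in Appendix D. Since $T$ is arbitrary, these peaks recur indefinitely. Lemmas 2 and 4 meet exactly at $\epsilon_c$, which gives the main result.

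**Theorem 1.** *Under Assumptions 1 and 2, the following hold for all $n\ge2$ and $\epsilon\le r\le\epsilon_a$:*

1. *$G_n(r)=1$ if and only if $r=\epsilon_a$, and constant arc-length spacing then attains this value.*
2. *If $r\ge\epsilon_c$, then $G_n(r)\le1/\cos\varphi\le2/\sqrt3$. On every admissible path, the rule $x(s_{i-1})-x(s_i)=\epsilon$ gives an $\epsilon_c$-formation with speeds in $[v^*\cos\varphi,\ v^*/\cos\varphi]$.*
3. *If $\epsilon<r<\epsilon_c$, then*
$$1+2(n-1)\frac{\epsilon_c-r}{\epsilon_a}\ \le\ G_n(r)\ \le\ 3(n-1)\frac{\epsilon_a}{r-\epsilon}.$$
4. *$G_n(\epsilon)=\Lambda^{n-1}$, where $\Lambda\in(1,1/\cos\varphi]$ does not depend on $n$.*

The proof is in Appendix E. In particular, $\sup_nG_n(r)$ is at most $2/\sqrt3$ at $r=\epsilon_c$ and is infinite for every smaller $r$.

On an individual road, interlaced polygons are again the cause of unbounded amplification, except possibly at one value of $r$. Call $r\in[\epsilon,\epsilon_a]$ *locked* if for every $N\ge1$ there is an $s$ with $F_r^N(s)<F_\epsilon^{N+1}(s)$, where powers denote iterates. The locked values form an interval containing $\epsilon$. Let $r_\gamma$ be its supremum.

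**Theorem 2.** *Under Assumptions 1 and 2, the following hold for each path $\gamma$:*

1. *If $r_\gamma<r\le\epsilon_a$, then $\sup_nG_n(\gamma,r)<\infty$.*
2. *If $\epsilon<r<r_\gamma$, then $(n-1)(r_\gamma-r)/\epsilon_a\le G_n(\gamma,r)\le3(n-1)\epsilon_a/(r-\epsilon)$.*
3. *$r_\gamma\le\epsilon_c$, and the supremum of $r_\gamma$ over admissible paths is $\epsilon_c$.*
4. *If the curvature is periodic, as on a closed track, then $r$ is locked exactly when $F_r$ and $F_\epsilon$ have the same translation number.*

The proof is in Appendix F. On a multi-lane road the followers could also leave the path. The next theorem shows that the lateral room needed for exact spacing has order $\kappa\epsilon^2$. It concerns motions of the bicycle model with $0<s_{i-1}-s_i\le\pi/\kappa$.

**Theorem 3.** *Under Assumptions 1 and 2, the following hold:*

1. *There are an admissible path and a constant $c>0$, both independent of $n$, with this property. If, for all $i\ge2$ and all large $t$,*
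$$|\tilde y_i|\le\frac{\kappa\epsilon^2}{100},\qquad\epsilon\le\|\mathbf p_{i-1}-\mathbf p_i\|\le\epsilon+\frac{\kappa^2\epsilon^3}{200},$$
*then $\limsup_{t\to\infty}\max_i|v_i|\ge c\,n\,v^*$.*
2. *If $\kappa\epsilon\le1/2$, then for every admissible path and every $n$ there is a smooth motion with $\|\mathbf p_{i-1}-\mathbf p_i\|=\epsilon$, $|\tilde y_i|\le1.3\,\kappa\epsilon^2$ and $v^*/2\le v_i\le3v^*/2$.*

The proof is in Appendix G. The last theorem shows that feedback approaches the threshold of Theorem 1.

**Theorem 4.** *Let Assumptions 1–3 hold and apply (8)–(10). Suppose that initially every follower satisfies $|\tilde y_i|<W$, $k_1\tilde y_i^2+\tilde\theta_i^2<\pi^2/4$ and $d_i>0$. Then:*

1. *The solution exists for all $t\ge0$, with $|\tilde y_i|<W$, $|\tilde\theta_i|<\pi/2$ and $d_i>0$.*
2. *Any two vehicles with $|s_i-s_j|\le\pi/\kappa$ are more than $\epsilon$ apart. This holds for all pairs if the road does not return near itself, in the sense that $D(s,s')\ge2/\kappa$ whenever $|s-s'|\ge\pi/\kappa$.*
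3. *The inputs are bounded, $(\tilde y_i,\tilde\theta_i,\tilde e_i,\nu_i)\to0$, and*
$$\limsup_{t\to\infty}\|\mathbf p_{i-1}-\mathbf p_i\|\le\epsilon_c+3\mu,\qquad\limsup_{t\to\infty}|a_i|\le3K_\mu v^{*2}.$$
*Every limit point of $v_i(t)$ as $t\to\infty$ lies in $[v^*\cos\varphi,\ v^*/\cos\varphi]$.*

The proof is in Appendix H. The limits in item 3 are independent of $n$ and of the path. The transient bounds may depend on both.

## VI. Numerical example

The following figures are evaluations of the proved bounds, not simulations. Take $\epsilon=14$ m and $v^*=10$ m/s, which are the desired spacing and speed in the simulations of [1], and take a minimum radius $1/\kappa=25$ m. Then $\cos\varphi=24/25$, $\epsilon_c=10\sqrt2\approx14.142$ m and $\epsilon_a\approx14.190$ m.

With $r=\epsilon_c$, the rule in Theorem 1 keeps every speed between $9.60$ and $10.42$ m/s, for every admissible road and every $n$. With $r=14.05$ m, Lemma 4 applies with $\eta=0.09$ m. On its slalom, every controller that keeps the vehicles on the path and in the band produces at least the following peaks.

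| Vehicles $n$ | Peak speed [m/s] | Peak acceleration magnitude [m/s²] |
|---|---|---|
| 10 | 11.1 | 1.6 |
| 20 | 12.4 | 3.3 |
| 50 | 16.2 | 8.7 |

Thus a band less than 10 cm narrower than the threshold already forces large accelerations in a platoon of moderate length.

## VII. Conclusion

For path-following platoons with a constant-speed leader and $\kappa\epsilon\le1$, the narrowest distance band compatible with length-independent speeds on all roads of curvature at most $\kappa$ is $[\epsilon,\epsilon_c]$. Measuring progress by shortest inscribed polygons attains this band. Under the hypotheses of Theorem 4, the barrier design of [1] approaches it after a change of coordinate and margin.

Two questions remain open: the exact threshold as a function of the permitted lateral error, and whether accelerations can be bounded independently of $n$ at $r=\epsilon_c$ itself.

## Appendix

### A. Proof of Lemma 1

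*Proof of item (1):* Put $\omega=\kappa\ell/2\in(0,\pi/2]$. Projecting the chord on the tangent at the middle of the arc gives
$$D\ge\int_0^\ell\cos(\kappa u-\omega)\,du=\frac2\kappa\sin\omega>0.$$
Clearly $D\le\ell$. Let $\psi(u)$ be the heading at $s+u$ relative to that at $s$, so that $|\psi(u)|\le\kappa u\le2\omega$. Then
$$\sin(\kappa u-\omega)-\sin(\pm\psi-\omega)=2\cos\Big(\frac{\kappa u\pm\psi}2-\omega\Big)\sin\frac{\kappa u\mp\psi}2\ge0.$$
The first term on the left has integral zero over $[0,\ell]$. For one choice of sign, $\int_0^\ell\sin(\pm\psi-\omega)\,du=D\sin(\alpha-\omega)$. Hence $\sin(\alpha-\omega)\le0$, which gives $\alpha\le\omega$. Reversing the arc gives $\beta\le\omega$. Finally, $\sin\omega\le\kappa D/2$.

*Proof of item (2):* We may assume $s<\sigma<s'$. By item 1, $\ell\le\epsilon_a$. The two shorter chords make angles of at most $\kappa(\sigma-s)/2$ and $\kappa(s'-\sigma)/2$ with the tangent at $\sigma$, so the angle between them is at most $\varphi$. Projecting on their bisector gives
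$$D(s,\sigma)+D(\sigma,s')\le D/\cos(\varphi/2)\le D+\epsilon_c-\epsilon.$$

*Proof of item (3):* The component of $\mathbf p'-\mathbf p$ along the chord differs from $D$ by at most $Y(\sin\alpha+\sin\beta)\le\kappa YD$. The orthogonal component has magnitude at most $2Y$. ∎

### B. Proof of Lemma 2

Appending one side to a polygon in (6) proves item 2. Appending several proves the upper bound in item 1.

For the lower bounds, let $s<s'$ and take any polygon in (6) that ends at $s'$, of length $L$. It has a side $[\sigma,\sigma']$ with $\sigma\le s<\sigma'$. Let $L'$ be the length of the part after $\sigma'$. Cutting the polygon at $\sigma$ and appending the side $[\sigma,s]$ gives a competitor for $x(s)$. Therefore
$$L-x(s)\ge D(\sigma,\sigma')-D(\sigma,s)+L'.\tag{11}$$

Every side spans an arc of length at most $\epsilon_a$. Along such an arc, the distance from its starting point grows at rate at least $\cos\varphi$. The right side of (11) is thus at least $(\sigma'-s)\cos\varphi+(s'-\sigma')\cos\varphi$.

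By Lemma 1, item 2, and the triangle inequality, the right side of (11) is also at least
$$D(s,\sigma')-(\epsilon_c-\epsilon)+D(\sigma',s')\ge D(s,s')-(\epsilon_c-\epsilon).$$
Taking the infimum over polygons proves items 1 and 3.

To obtain a function on $\mathbb R$, use the base points $-1,-2,\dots$ and subtract from each function its value at $0$. These functions are 1-Lipschitz, so a subsequence converges locally uniformly. All three properties pass to the limit. ∎

### C. Proof of Lemma 3

If $b_i\le c_i$, then $b_{i-1}\le F_\epsilon(c_i)<c_{i-1}$. Hence $b_i\le c_i$ for all $i$, and $b_1<c_1$. Put $t_0=b_1/v^*$ and $t_1=c_1/v^*$. By (5) and (3), at every time in $[t_0,t_1]$,
$$\begin{aligned}s_{i-1}\le b_{i-1}\ &\Longrightarrow\ s_i\le F_\epsilon^{-1}(b_{i-1})\le b_i,\\ s_{i-1}\ge c_{i-1}\ &\Longrightarrow\ s_i\ge F_r^{-1}(c_{i-1})\ge c_i+\eta.\end{aligned}\tag{12}$$
In particular, $s_i(t_0)\le b_i\le c_i$ for all $i$.

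Suppose that $t_{i-1}\in[t_0,t_1]$ satisfies $s_{i-1}(t_{i-1})=c_{i-1}$, as is the case for $i=2$. Then $s_i(t_{i-1})\ge c_i+\eta$. By continuity there is $t_i\in[t_0,t_{i-1})$ with $s_i(t_i)=c_i$, and
$$V(t_{i-1}-t_i)\ge\eta.$$
The last vehicle also gives $V(t_n-t_0)\ge c_n-b_n$. Adding these inequalities yields $V(t_1-t_0)\ge c_n-b_n+(n-1)\eta$. ∎

### D. Proof of Lemma 4

For $0<\ell<\epsilon_a$, join circular arcs of length $\ell$ tangentially, with curvature $(-1)^j\kappa$ on $(j\ell,(j+1)\ell)$. Consecutive inflection points satisfy
$$D(j\ell,(j+1)\ell)=\frac2\kappa\sin\frac{\kappa\ell}2<\epsilon.$$
The curve is centrally symmetric about each inflection point. Consecutive arc midpoints therefore satisfy
$$D\big((j-\tfrac12)\ell,(j+\tfrac12)\ell\big)=\frac4\kappa\sin\frac{\kappa\ell}4.$$
This tends to $\epsilon_c$ as $\ell\to\epsilon_a$. Fix $\ell$ so that it exceeds $r+\eta$.

Now convolve the curvature with a narrow smooth probability density. The resulting path is admissible and satisfies $\chi^r(s+\ell)=-\chi^r(s)$, so both chord lengths remain independent of $j$. If the density is narrow enough, both strict inequalities persist.

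*Proof of item (1):* For large $j$, apply Lemma 3 with $b_i=(j-i+1)\ell$ and $c_i=b_i+\ell/2$. On the window $I_j=[j\ell/v^*,(j+\frac12)\ell/v^*]$, the peak follower speed is at least
$$V_0=v^*\big(1+2(n-1)\eta/\ell\big).$$
Since $\ell<\epsilon_a$, the claim follows.

*Proof of item (2):* The windows, and the gaps between them, have length $h=\ell/(2v^*)$. By (12), $s_i\ge c_i$ at the end of $I_j$, and $s_i\le b_i+\ell$ at the start of $I_{j+1}$. Every vehicle thus has mean speed at most $v^*$ over every sufficiently late gap.

Choose $i$ and $t^*\in I_j$ with $\dot s_i(t^*)\ge V_0$. The mean of $|t-t^*|$ over the nearest gap is at most $h$. Hence the essential supremum of $|\ddot s_i|$ is at least $(V_0-v^*)/h=4(n-1)\eta v^{*2}/\ell^2$. ∎

### E. Proof of Theorem 1

Write $B=F_\epsilon^{-1}$. By (2), $0<B'\le1/\cos\varphi$.

*Proof of item (1):* The leader gives $G_n\ge1$. By Lemma 1, $s_i=v^*t-(i-1)\epsilon_a$ is an $\epsilon_a$-formation.

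For $r<\epsilon_a$, take a path containing a circular arc of radius $1/\kappa$ and length $\epsilon_a$, followed after a smooth transition by a straight half-line. When the leader leaves the arc, $s_1-s_2\ge\epsilon_a$. At a fixed later time, $s_1-s_2\le r$. The mean speed of vehicle 2 between these times exceeds $v^*$ by a fixed positive amount, so $G_n(r)>1$.

*Proof of item (2):* Define $s_i$ by $x(s_i)=x(v^*t)-(i-1)\epsilon$. Lemma 2, item 1, shows that this is well defined, gives the speed bounds, and gives $0<s_{i-1}-s_i\le\epsilon/\cos\varphi<\pi/\kappa$. If $s_{i-1}<F_\epsilon(s_i)$, then item 2 of that lemma would give $\epsilon\le D(s_i,s_{i-1})<\epsilon$. Item 3 gives $D(s_i,s_{i-1})\le\epsilon_c$. Thus (5) holds with $r=\epsilon_c$.

*Proof of item (3):* The lower bound follows from Lemma 4 as $\eta\to\epsilon_c-r$. We prove the upper bound for every admissible path and every $r\in(\epsilon,\epsilon_a]$.

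Put $\delta=r-\epsilon<\epsilon$, $h=\delta/(3v^*)$ and $q_j=B(v^*jh)$. Then $0<q_{j+1}-q_{j-1}\le\delta$. Link the followers rigidly, by setting $s_i=B^{i-2}(s_2)$. During $[jh,(j+1)h]$, move $s_2$ from $q_{j-1}$ to $q_j$ so that $\sum_{i\ge2}s_i$ is affine in time. This is possible because the sum is a smooth function of $s_2$ with positive derivative.

On this interval, $0\le B(s_1)-s_2\le\delta$. By (3), the first link satisfies (5). All other links have length $\epsilon$.

Since $q_j\le F_\epsilon(q_{j-1})$, for every $k\ge0$ we have
$$B^k(q_j)\le F_\epsilon\big(B^k(q_{j-1})\big)\le B^k(q_{j-1})+\epsilon_a.$$
Each follower therefore advances by at most $\epsilon_a$ during the interval. The follower speeds are nonnegative, and their sum is constant and at most $(n-1)\epsilon_a/h$. This number also exceeds $v^*$, which proves the bound.

*Proof of item (4):* The only $\epsilon$-formation is $s_i=B^{i-1}(v^*t)$. Let $\Lambda$ be the supremum of $B'(s)$ over all admissible paths and all $s$. Then $1\le\Lambda\le1/\cos\varphi$, and the chain rule gives $G_n(\epsilon)\le\Lambda^{n-1}$.

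Conversely, take an admissible arc $[0,\ell]$ with chord $\epsilon$, and put $\lambda=B'(\ell)$. Extend its curvature by $\chi^r(s+\ell)=-\chi^r(s)$. The resulting $C^1$ curve consists of congruent arcs, so $B(j\ell)=(j-1)\ell$ and $B'(j\ell)=\lambda$ for all $j$. Lemma 1 and (2) apply to this curve, because they use only that the heading is $\kappa$-Lipschitz.

Smoothing the curvature gives admissible paths that converge to this curve in $C^1$ on compact sets. By (2), their maps $B$ and $B'$ converge locally uniformly. Hence $G_n(\epsilon)\ge\lambda^{n-1}$, and we let $\lambda\to\Lambda$. Finally, $G_n(\epsilon)\ge G_n(r)$ for all $r$, so item 3 forces $\Lambda>1$. ∎

### F. Proof of Theorem 2

Write $f=F_\epsilon$ and $g=F_r$.

*Proof of item (1):* Since $r$ is not locked, $g^N\ge f^{N+1}$ everywhere for some $N$. With $M=2N$, monotonicity gives $g^M\ge f^{M+2}$.

Let $\zeta$ be the piecewise linear function with $\zeta(f^k(0))=k$ for $k\in\mathbb Z$. Its slopes lie in $[1/\epsilon_a,1/\epsilon]$. Applying $f$ raises the integer part of $\zeta$ by exactly one, so $|\zeta(f^k(s))-\zeta(s)-k|<1$.

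For $k\ge0$, define $q_k(t)$ by $\zeta(q_k)=\zeta(v^*t)-k(M+1)$. Each $q_k$ has Lipschitz constant at most $v^*\epsilon_a/\epsilon$, and
$$f^M(q_{k+1})<q_k<f^{M+2}(q_{k+1})\le g^M(q_{k+1}).$$
Now set
$$s_{kM+j+1}=\min\{f^{-j}(q_k),\ g^{M-j}(q_{k+1})\},\qquad0\le j\le M.$$
This equals $q_k$ at $j=0$ and $q_{k+1}$ at $j=M$, so the blocks fit together and $s_1=v^*t$. Both sequences inside the minimum satisfy (5). Their minimum does too, since $f$ and $g$ are increasing. By (2), $f^{-1}$ and $g$ are 2-Lipschitz. Hence $G_n(\gamma,r)\le2^M\epsilon_a/\epsilon$ for all $n$.

*Proof of item (2):* The upper bound was proved in Appendix E. For $0<\eta<r_\gamma-r$, the value $r+\eta$ is locked. Choose $s$ with $F_{r+\eta}^{n-1}(s)<f^n(s)$, and put $b_i=f^{n-i}(s)$ and $c_i=F_{r+\eta}^{n-i}(s)$. Then $b_n=c_n$ and $c_1<f(b_1)\le b_1+\epsilon_a$. Lemma 3 gives $G_n(\gamma,r)\ge(n-1)\eta/\epsilon_a$. Let $\eta\to r_\gamma-r$.

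*Proof of item (3):* If $r_\gamma>\epsilon_c$, then item 2 with $r=\epsilon_c$ contradicts Theorem 1, item 2. For any $r<\epsilon_c$, the path of Lemma 4 has unbounded $G_n(\gamma,r)$, so $r_\gamma\ge r$ by item 1.

*Proof of item (4):* The map $F_r$ commutes with translation by the period. By Poincaré's theorem for such increasing homeomorphisms [12, Ch. 11], $(F_r^N(s)-s)/N$ converges uniformly in $s$ to a constant $\tau(r)$, the translation number. Here $\tau(r)\ge\tau(\epsilon)\ge\epsilon$.

If $\tau(r)>\tau(\epsilon)$, uniform convergence gives $g^N\ge f^{N+1}$ for large $N$. Conversely, iterating $g^N\ge f^{N+1}$ gives $N\tau(r)\ge(N+1)\tau(\epsilon)$, so $\tau(r)>\tau(\epsilon)$. ∎

### G. Proof of Theorem 3

Put $z=\kappa\epsilon\le1$.

*Proof of item (1):* By Lemma 1, item 3, the chord $D(s_i,s_{i-1})$ eventually lies in $[\epsilon',r']$, where
$$\epsilon'=\epsilon\,\frac{\sqrt{1-z^2/2500}}{1+z^2/100}\ge0.98\,\epsilon,\qquad r'=\epsilon\,\frac{1+z^2/200}{1-z^2/100}.$$
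The ratio $r'/\epsilon'$ is a power series in $z^2$ with nonnegative coefficients. It equals $1$ at $z=0$ and is below $1.026$ at $z=1$. Hence $r'/\epsilon'\le1+0.026z^2$.

Let $\epsilon_c'$ be the threshold (1) for the safe distance $\epsilon'$. From $1/\cos u\ge1+u^2/2$ and $\arcsin u\ge u$, we obtain
$$\epsilon_c'/\epsilon'\ge1+(\kappa\epsilon')^2/32\ge1+0.03z^2.$$
Thus $r'<\epsilon_c'$, and Lemma 4 applies to the coordinates $s_i$ with $(\epsilon',r')$ in place of $(\epsilon,r)$. By (4), $|v_i|\ge0.99|\dot s_i|$, which proves the claim.

*Proof of item (2):* Let the odd-numbered vehicles travel on the path at speed $v^*$, with arc-length spacing $L=2\epsilon\cos\varphi$. If $n$ is even, add a fictitious last vehicle. Place each even-numbered vehicle at
$$\mathbf p=\mathbf m+H\mathbf n,\qquad H=\sqrt{\epsilon^2-D^2/4},$$
where $D$, $\mathbf m$ and $\mathbf n$ are the length, midpoint and left unit normal of the chord joining its two neighbors. All consecutive distances then equal $\epsilon$.

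Lemma 1 and the inequality $\sin^2u\ge u^2-u^4/3$ give
$$\frac{z^2\epsilon^2}4\le H^2\le\Big(\frac14+\frac13\Big)z^2\epsilon^2.$$
So the motion is smooth and $H\le0.77z\epsilon$. The point $\mathbf m$ is within $\kappa L^2/8\le z\epsilon/2$ of the middle of the arc. Hence $\mathbf p$ is within $1.3\,\kappa\epsilon^2$ of the arc.

The whole arc lies at distance less than $2\epsilon\le1/\kappa$ from $\mathbf p$, so the squared distance to $\mathbf p$ is strictly convex along it. At each endpoint, the direction to $\mathbf p$ makes an angle of at most $z+\arcsin(0.77z)<\pi/2$ with the tangent pointing into the arc. The nearest point is therefore unique and interior, and the coordinates $s_i$ are correctly ordered.

By Lemma 1, $\alpha,\beta\le z$. Thus $\|\dot{\mathbf m}\|\le v^*$, and the component of $\dot{\mathbf m}$ along the chord is at least $v^*\cos z$. Moreover,
$$\|\dot{\mathbf n}\|\le v^*\frac{\sin\alpha+\sin\beta}D\le\kappa v^*,\qquad|\dot D|\le\frac{v^*z^2}2,\qquad|\dot H|=\frac{D|\dot D|}{4H}\le\frac{v^*z}2.$$
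Consequently,
$$\cos z-0.77z^2\le\|\dot{\mathbf p}\|/v^*\le1+z/2+0.77z^2.$$
For $z\le1/2$, both bounds lie in $[1/2,3/2]$. A smooth motion with nonvanishing velocity is a trajectory of the bicycle model. ∎

### H. Proof of Theorem 4

We omit the index $i$ where possible. Put $Q(y)=k_3\ln\frac{W+y}{W-y}$. The closed loop satisfies
$$\begin{aligned}\dot{\tilde\theta}&=-k_1v\tilde y\,\frac{\sin\tilde\theta}{\tilde\theta}-|v|\big(k_2\tilde\theta+Q'(\tilde y)\sin\tilde\theta\big),\\ \dot\nu&=-k_4\tilde e-(k_5+k_6/d)\,\nu.\end{aligned}\tag{13}$$
Its vector field is locally Lipschitz on the open set described in item 1. We use the Lyapunov functions of [1], namely $\mathcal L=k_1\tilde y^2+\tilde\theta^2$ and $\mathcal E=k_4\tilde e^2+\nu^2$. On this set,
$$\dot{\mathcal L}\le-2k_2|v|\tilde\theta^2,\qquad\dot{\mathcal E}\le-2k_5\nu^2.\tag{14}$$

*Proof of item (1):* By (14), $\tilde e$ and $\nu$ are bounded, and $|\tilde\theta|$ stays below a constant less than $\pi/2$. Thus $J_i$ is bounded above and away from zero, and
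$$v_i=\frac{X'(s_1)v^*-\sum_{j=2}^i\nu_j}{J_i}\tag{15}$$
is bounded. Also by (14), $m_i$ is nonincreasing, so $\dot d\ge\nu$ almost everywhere. From (13), almost everywhere,
$$\frac{d}{dt}(\nu+k_6\ln d)\ge-k_4\tilde e-k_5\nu,\qquad\frac{d}{dt}|\tilde\theta|+\Big|\frac{d}{dt}Q(\tilde y)\Big|\le k_1W|v|.\tag{16}$$
On bounded time intervals, $\ln d$ is therefore bounded below and $Q(\tilde y)$ is bounded. The solution stays in a compact subset of the open set on such intervals, and so it is global.

*Proof of item (2):* Let $j<i$ and $Y=\max\{Y_{j+1},Y_i\}$. Then $|\tilde y_i|,|\tilde y_j|\le Y$. Put $R=\epsilon/(1-\kappa Y)$, so that $R\le1/\kappa$ by Assumption 3. Since $e_k>m_k>0$ for all $k$,
$$\xi_j-\xi_i>\epsilon+\mu+\tfrac2{\sqrt3}(R-\epsilon).$$
By (2), $F_R(s_i)-F_\epsilon(s_i)\le\frac2{\sqrt3}(R-\epsilon)$. Lemma 2 and (7) then give
$$X(F_R(s_i))-X(s_i)\le\epsilon+\mu+\tfrac2{\sqrt3}(R-\epsilon).$$
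Hence $s_j>F_R(s_i)$. If $s_j-s_i\le\pi/\kappa$, then $D(s_i,s_j)>R$, and Lemma 1, item 3, gives $\|\mathbf p_j-\mathbf p_i\|>\epsilon$. Otherwise the additional hypothesis gives $\|\mathbf p_j-\mathbf p_i\|\ge2/\kappa-2W\ge2\epsilon$.

*Proof of item (3):* We use a one-sided form of Barbalat's lemma: if $h\ge0$ is locally Lipschitz, $\dot h\le C$ almost everywhere for some $C>0$, and $\int_0^\infty h^2<\infty$, then $h\to0$. Indeed, $h(t)\ge c>0$ at a large time forces $h\ge c/2$ on the preceding interval of length $c/(2C)$.

By (13) and (14), this applies to $|\nu|$, so $\nu\to0$. By (15), $\liminf v_i>0$. By (14) and (16), it then applies to $|\tilde\theta|$, so $\tilde\theta\to0$. Since $\mathcal L$ and $\mathcal E$ converge, $\tilde y$ and $\tilde e$ have limits $y_\infty$ and $e_\infty$.

For large $t$,
$$\frac{d}{dt}\big(\tilde\theta+Q(\tilde y)\big)=-v\Big(k_1\tilde y\frac{\sin\tilde\theta}{\tilde\theta}+k_2\tilde\theta\Big).$$
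If $y_\infty>0$, the right side is eventually below a negative constant, while $\tilde\theta+Q(\tilde y)$ is bounded below. This is impossible, and $y_\infty<0$ is excluded symmetrically. Hence $\tilde y\to0$ and $m_i\to\epsilon+\mu$.

If $e_\infty\ge0$, then $d\to\mu+e_\infty>0$. If $e_\infty<0$, then for large $t$, (13) bounds $\dot\nu$ below by a positive constant whenever $\nu\le0$. In that case $\nu$ is eventually positive and $d$ is eventually increasing. In both cases $d$ is bounded away from zero, so $\dot\nu\to-k_4e_\infty$. Since $\nu$ is bounded, $e_\infty=0$.

Thus $e_i\to\epsilon+2\mu$. By (7) and Lemma 2, item 3, $\limsup D(s_i,s_{i-1})\le\epsilon_c+3\mu$. Since the lateral errors vanish, this is the distance bound. Equation (15) gives $v_i=v^*X'(s_1)/X'(s_i)+o(1)$, which is the speed bound.

Finally, $u_i=u_1+o(1)$. Since $\chi^r$ has a bounded derivative, $\dot J_i=X''(s_i)v_i+o(1)$. From (9),
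$$\limsup_{t\to\infty}|a_i|\le K_\mu v^{*2}\,\frac{1+\cos^{-2}\varphi}{\cos\varphi}\le3K_\mu v^{*2}.$$
All numerators in (8)–(10) are bounded, and $W^2-\tilde y_i^2$, $1-\chi_i^r\tilde y_i$, $J_i$ and $d_i$ stay away from zero. The inputs are therefore bounded. ∎
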